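\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Gl}{GL}

\title{A short proof that the \(3\times3\) counterexample to Lin and Wimmer's rank-minimization conjecture is minimal over every field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Shi, Zhang and Zhang disproved Lin and Wimmer's rank-minimization conjecture for the Sylvester equation by a \(3\times3\) example.
They also showed that the conjectured identity is true for complex matrices when one of the two sizes is at most \(2\).
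We give short, self-contained proofs of both results.
Their example is verified with two minors and one permutation.
The minimality proof uses neither Jordan forms nor the theorems of Roth, Lin--Wimmer and Ferrante--Wimmer, and it is valid over every field.
\end{abstract}

\section{Introduction}

Throughout, \(K\) is an arbitrary field, \(\Gl(r,K)\) is the group of invertible \(r\times r\) matrices over \(K\), and
\[
A\in K^{m\times m},\quad B\in K^{n\times n},\quad C\in K^{m\times n}.
\]
Roth's similarity theorem \cite{Roth1952} says that the Sylvester equation \(AX-XB=C\) has a solution exactly when the matrices
\[
M_C=\begin{pmatrix}A&C\\0&B\end{pmatrix}
\quad\text{and}\quad
M_0=\begin{pmatrix}A&0\\0&B\end{pmatrix}
\]
are similar.
Roth gave a parallel criterion for the equation \(AX-YB=C\).
Lin and Wimmer \cite{LinWimmer2011} strengthened the latter to an equality between two minimal ranks, and they expected the same to be possible for the similarity theorem.

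\begin{conjecture}[\cite{LinWimmer2011}]\label{con:LW}
All \(A,B,C\) as above satisfy
\begin{equation}\label{eq:LW}
\min_{X\in K^{m\times n}}\rank(AX-XB-C)
=
\min_{P\in\Gl(m+n,K)}\rank(PM_C-M_0P).
\end{equation}
\end{conjecture}

For \(K=\mathbb C\), Ferrante and Wimmer \cite[Theorem~1.5]{FerranteWimmer2013} established \eqref{eq:LW} when every common eigenvalue of \(A\) and \(B\) is nonderogatory for one of them, and also when every common eigenvalue is semisimple for both.
Shi, Zhang and Zhang \cite{SZZ2026} then refuted the conjecture.
They proved part (i) of the following theorem, and part (ii) for \(K=\mathbb C\).

\begin{theorem}\label{thm:main}
The following hold over every field \(K\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item There are \(A,B,C\in K^{3\times3}\) for which the left side of \eqref{eq:LW} is \(2\) and the right side is \(1\).
\item If \(\min\{m,n\}\le2\), then \eqref{eq:LW} is true for all \(A,B,C\).
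\end{enumerate}
\end{theorem}

The proof in \cite{SZZ2026} calls on three earlier theorems: Roth's for (i), and those of Lin--Wimmer and Ferrante--Wimmer for (ii).
The last of these, together with the Jordan form, is what ties (ii) to the complex field there.

In this note we prove Theorem~\ref{thm:main} without quoting any of them.
The main point is that no spectral information is needed for (ii).
If \(B\) is a nonscalar \(2\times2\) matrix, then \(X\) can always be chosen so that \(AX-XB-C\) annihilates a nonzero vector.
The left side of \eqref{eq:LW} is then at most \(1\), and one comparison of ranks finishes the proof.
The example, the notation, and the division into scalar and nonscalar cases are taken from \cite{SZZ2026}.

\section{Background}

Write \(\alpha\) for the left side of \eqref{eq:LW} and \(\gamma\) for the right side.
Multiplication by \(P^{-1}\) preserves rank, so
\[
\gamma=\min_{P\in\Gl(m+n,K)}\rank(PM_CP^{-1}-M_0).
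\]
We need two standard bounds on \(\gamma\); the upper one appears in \cite[Lemma~1.4~(i)]{FerranteWimmer2013}.

\begin{proposition}\label{prop:bounds}
For every \(\lambda\in K\),
\[
\rank(M_C-\lambda I)-\rank(M_0-\lambda I)\le\gamma\le\alpha .
\]
\end{proposition}

\begin{proof}
For invertible \(P\), subadditivity of rank gives
\[
\rank(M_C-\lambda I)=\rank(PM_CP^{-1}-\lambda I)\le\rank(PM_CP^{-1}-M_0)+\rank(M_0-\lambda I).
\]
This is the first inequality.
For the second, note that \(P=\left(\begin{smallmatrix}I&X\\0&I\end{smallmatrix}\right)\) gives
\(M_0P-PM_C=\left(\begin{smallmatrix}0&AX-XB-C\\0&0\end{smallmatrix}\right)\).
\end{proof}

\section{The counterexample}\label{sec:example}

Let \(E_{ij}\) denote the matrix units, of whatever size the context requires.
The example of \cite{SZZ2026} has \(m=n=3\) and
\[
A=B=E_{12},\qquad C=E_{11}+E_{33}.
\]
For \(X=(x_{ij})\) we have
\begin{equation}\label{eq:residual}
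AX-XB-C=
\begin{pmatrix}
x_{21}-1&x_{22}-x_{11}&x_{23}\\
0&-x_{21}&0\\
0&-x_{31}&-1
\end{pmatrix}.
\end{equation}
The principal minors on the index sets \(\{1,3\}\) and \(\{2,3\}\) are \(1-x_{21}\) and \(x_{21}\).
They cannot both vanish, so \(\alpha\ge2\).
As \(\rank C=2\), we get \(\alpha=2\).

The two block matrices are
\[
M_C=E_{12}+E_{45}+E_{14}+E_{36},\qquad M_0=E_{12}+E_{45}.
\]
Their ranks are \(3\) and \(2\), so they are not similar and \(\gamma\ge1\).
Let \(P\) be the matrix of the permutation \((1\;3)(2\;6)\).
Conjugation by \(P\) applies this permutation to all subscripts, whence
\[
PM_CP^{-1}=E_{36}+E_{45}+E_{34}+E_{12}=M_0+(E_{34}+E_{36}).
\]
The matrix in parentheses has a single nonzero row.
Thus \(\gamma=1\), and Theorem~\ref{thm:main}~(i) is proved.

\section{Dimensional minimality over every field}

By Proposition~\ref{prop:bounds}, it is enough in each case to show that \(\alpha\le\gamma\).

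\begin{lemma}\label{lem:scalar}
If \(B=\lambda I_n\) with \(\lambda\in K\), then \(\alpha=\gamma\).
\end{lemma}

\begin{proof}
Put \(A'=A-\lambda I_m\) and choose a complement \(W\) of \(\im A'\) in \(K^m\).
Write \(C=A'X+C'\), where the columns of \(C'\) lie in \(W\).
Then \(AX-XB-C=-C'\), and Proposition~\ref{prop:bounds} gives
\[
\alpha\le\rank C'
=\rank\begin{pmatrix}A'&C\end{pmatrix}-\rank A'
=\rank(M_C-\lambda I)-\rank(M_0-\lambda I)\le\gamma .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:nonscalar}
If \(B\in K^{2\times2}\) is not scalar, then \(\alpha=\gamma\).
\end{lemma}

\begin{proof}
Since \(B\) is not scalar, some nonzero \(v\in K^2\) is not an eigenvector of \(B\), and then \(v,Bv\) is a basis of \(K^2\).
Let \(p(t)=t^2+at+b\) be the characteristic polynomial of \(B\), so that \(B^2=-aB-bI\), and put \(D=AC+CB+aC\).
Given \(x\in K^m\), define \(X\in K^{m\times2}\) by
\[
Xv=x,\qquad XBv=Ax-Cv.
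\]
The matrix \(R=AX-XB-C\) then satisfies
\begin{align*}
Rv&=0,\\
RBv&=A(Ax-Cv)+a(Ax-Cv)+bx-CBv=p(A)x-Dv .
\end{align*}
The first equation shows that \(\alpha\le1\), which settles the case \(\gamma\ge1\).

If \(\gamma=0\), then \(M_C\) is similar to \(M_0\), so the matrices
\[
p(M_C)=\begin{pmatrix}p(A)&D\\0&0\end{pmatrix}
\quad\text{and}\quad
p(M_0)=\begin{pmatrix}p(A)&0\\0&0\end{pmatrix}
\]
have the same rank.
Hence \(\im D\subseteq\im p(A)\), and we can choose \(x\) with \(p(A)x=Dv\).
For this choice \(R=0\), so \(\alpha=0\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}~\textup{(ii)}]
The two lemmas cover \(n\le2\).
If \(m\le2\), pass to the triple \((B^T,A^T,C^T)\), which interchanges \(m\) and \(n\).
This preserves \(\alpha\), because \((AX-XB-C)^T=B^TY-YA^T-C^T\) with \(Y=-X^T\).
It also preserves \(\gamma\), because the new block matrices are obtained from \(M_C^T\) and \(M_0^T\) by the similarity that swaps the two blocks.
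\end{proof}

\begin{remark}
Lemma~\ref{lem:scalar} is contained in \cite{SZZ2026}, where it is deduced from the main theorem of \cite{LinWimmer2011}.
Over \(\mathbb C\), the statement of Lemma~\ref{lem:nonscalar} is a special case of \cite[Theorem~1.5]{FerranteWimmer2013}.
Reducing a Sylvester equation to a linear system with matrix \(p(A)\), by means of the characteristic polynomial \(p\) of \(B\), is a classical device; see, for example, Jameson \cite{Jameson1968}.
\end{remark}

\begin{remark}\label{rem:all-sizes}
The formulas \(A=E_{12}\), \(B=E_{12}\), \(C=E_{11}+E_{33}\) give a counterexample for all \(m,n\ge3\).
Indeed, \eqref{eq:residual} is the upper left corner of \(AX-XB-C\), so \(\alpha\ge2\).
The permutation that swaps \(1\) with \(3\) and \(2\) with \(m+3\) conjugates \(M_C\) to \(M_0+E_{3,m+1}+E_{3,m+3}\), so \(\gamma\le1\).
\end{remark}

\section{Conclusion}

Theorem~\ref{thm:main} and Remark~\ref{rem:all-sizes} show that, over any field, identity \eqref{eq:LW} holds for all triples of sizes \(m,n\) if and only if \(\min\{m,n\}\le2\).
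In particular, the example of Shi, Zhang and Zhang has the smallest possible size over every field.
Their problem of describing all triples with \(\gamma<\alpha\) is not addressed here.

\end{document}
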